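# Beyond total communication: lower bounds for iterated strict dominance and backwards induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conitzer and Sandholm bound the time needed to learn a solution concept by dividing its communication complexity by the number of bits that one round can carry. We show that this quotient underestimates the time for two of their concepts.

Whether an $n\times n$ game is solvable by iterated strict dominance can be decided with $O(n\log n)$ bits in $O(n)$ messages. We prove that, for some constant $c>0$, deciding it in at most $cn/\log n$ messages takes $\Omega(n^2)$ bits. This holds for bounded-error protocols, for pure or mixed dominators, and with only three payoff values. It is tight for three values and false for two.

We then consider $n$-node game trees with perfect information and no chance moves or ties, where players observe only the paths played. The worst-case number of plays needed to learn the backwards induction outcome is $\Theta(n\log\log n/\log n)$. The quotient is $O(n/\log n)$.

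## 1. Background

Players who know only their own payoffs must exchange information to solve a game, if only through their actions. Conitzer and Sandholm (2004) turned this into a method for bounding learning time. Among other results, they showed that iterated strict dominance has deterministic communication complexity $\Theta(n\log n)$ in $n\times n$ games, and that backwards induction has complexity $\Theta(n)$ in $n$-node trees. Later work applied the method to Nash equilibrium (Hart & Mansour, 2010; Babichenko & Rubinstein, 2017; Göös & Rubinstein, 2018). All of these bounds concern the total number of bits.

Communication complexity also has finer measures. One is the number of messages, usually studied through pointer chasing (Nisan & Wigderson, 1993; Yehudayoff, 2020; Mao et al., 2024). The closest results in spirit to our first one concern graph streams (Assadi et al., 2019; 2024). For example, the degeneracy of a graph is computed by an elimination process and has near-linear communication complexity, yet needs $\tilde\Omega(n^2/p^3)$ space in $p$ passes. Another measure counts each party's bits separately (Miltersen et al., 1998; Pătraşcu, 2011). We know of no earlier study of iterated dominance or backwards induction under either measure.

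## 2. Our approach

As in Conitzer and Sandholm's model, there are two players, each knows only her own payoffs, and both cooperate fully in learning. Dividing total communication by the capacity of a round can lose something for two reasons.

1. **A player may not yet know which bits to send.** For iterated strict dominance, reducing the number of messages from $O(n)$ to $cn/\log n$ raises the communication from $O(n\log n)$ to $\Omega(n^2)$ (Theorem 4). Suppose that players observe each other's mixed strategies, to inverse-polynomial precision. The quotient is then a constant, but deciding solvability takes $\Omega(n/\log n)$ rounds.

2. **The capacity may belong to the wrong player.** In a game tree, one player may be able to signal far more than the other. This raises the time for backwards induction to $\Omega(n\log\log n/\log n)$ plays on some trees, and we give a matching algorithm for all trees (Theorems 5 and 6).

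## 3. Communication complexity

Alice holds $x$ and Bob holds $y$. Unless called deterministic, a protocol may use public coins and may err with probability $1/3$ on each input. Its output is determined by the transcript and the coins. A *message* is a maximal run of bits from one party. Costs are worst-case, and logarithms are base 2.

**Definition 1** *$R_r(f)$ is the least number of bits used by a protocol for $f$ with at most $r$ messages.*

We need one hard problem for each of the two effects above.

### 3.1. Few messages

Paths through random pointer tables tend to merge, which lets a protocol precompute them cheaply. We prevent merging by using a Feistel network (Feistel, 1973), in which each step is a bijection.

Let $m\ge4$, $W=2^m$, $b=20m$ and $1\le K\le W$. Identify $\{0,1\}^b$ linearly with the field $GF(2^b)$, and let $g(u,v)$ be the first $m$ bits of the product $uv$. The set of *entries* is $\Lambda=\{1,\dots,2K\}\times\{0,1\}^m$. The entries $(t,\cdot)$ form *table* $t$.

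**Definition 2** *In the problem $chase$, Alice holds $x_e\in\{0,1\}^b$ and Bob holds $y_e\in\{0,1\}^b$ for each $e\in\Lambda$. Put $z_e=g(x_e,y_e)$, $a_0=a_1=0^m$, and*
$$a_{t+1}=a_{t-1}\oplus z_{(t,a_t)}\qquad(1\le t\le 2K).$$
*The output is the first bit of $a_{2K+1}$. The entries $(t,a_t)$ are the* path entries.

Tables $2j-1$ and $2j$ form *stage* $j$. Given a set $F\subseteq\Lambda$ of *free* entries, stage $j$ is *spoiled* if more than $W/10$ entries of table $2j$ are not free. It is *intact* if it is not spoiled and both of its path entries are free.

**Lemma 1** *Let $z$ be uniform on $F$ and fixed elsewhere. Let $J$ be the first intact stage, or $\infty$ if there is none. For all $j,t$ with $2j<t\le 2K+1$, and all $\alpha$,*
$$\Pr[J=j,\ a_t=\alpha]\le \frac{10}{9W}\Pr[J=j].$$

**Proof:** Condition on the tables before stage $j$. We may assume that no earlier stage is intact, that stage $j$ is not spoiled, and that $(2j-1,a_{2j-1})$ is free, since otherwise both sides vanish.

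Then $a_{2j}$ is uniform, and $J=j$ exactly when $(2j,a_{2j})$ is free. So $\Pr[J=j]\ge 9/10$. When that entry is free, $a_{2j+1}$ is uniform given $a_{2j}$. Hence each value of $(a_{2j},a_{2j+1})$ occurs together with $J=j$ with probability at most $W^{-2}$.

The later tables are independent of these events. Once they are fixed, $(a_{t-1},a_t)$ is a bijective function of $(a_{2j},a_{2j+1})$. Summing over the $W$ values of $a_{t-1}$ gives $\Pr[J=j,\ a_t=\alpha]\le 1/W$. ∎

Call a random input $X$ *dense on $F$* if $\Pr[X_I=\beta]\le2^{-0.9b|I|}$ for all $I\subseteq F$ and all $\beta$. The next lemma is a standard extractor calculation (Chor & Goldreich, 1988; Göös et al., 2016).

**Lemma 2** *Let $X$ and $Y$ be dense on $F$. Let $\Delta(y)$ be the total variation distance of $(g(X_e,y_e))_{e\in F}$ from uniform. Then $\mathbb E\,\Delta(Y)\le W^{-2}$.*

**Proof:** Take a nonzero $\lambda\in(\{0,1\}^m)^F$, and let $I=\{e:\lambda_e\neq0\}$. The bilinear form $\sum_{e\in I}\lambda_e\cdot g(x_e,y_e)$ over $GF(2)$ is nondegenerate, because multiplication by a nonzero field element is a bijection. Its sign matrix $A$ is therefore a Hadamard matrix of order $2^{b|I|}$.

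Let $p$ be the probability vector of $X_I$. For fixed $y$, the bias of the form is $(Ap)(y_I)$, and
$$\mathbb E\,(Ap)(Y_I)^2\le 2^{-0.9b|I|}\,\|Ap\|_2^2=2^{0.1b|I|}\,\|p\|_2^2\le 2^{-0.8b|I|}.$$
So the expected absolute bias is at most $W^{-8|I|}$. By Fourier inversion, $\Delta(y)$ is at most the sum of the absolute biases over all nonzero $\lambda$. At most $(|\Lambda|W)^k\le(2W^3)^k$ choices of $\lambda$ have $|I|=k$. Thus $\mathbb E\,\Delta(Y)\le\sum_{k\ge1}(2W^{-5})^k\le W^{-2}$. ∎

Our proof of the next theorem uses the density-restoring idea of Göös et al. (2017). Chattopadhyay et al. (2019) use that idea in a lifting theorem that preserves the number of messages, for gadgets with one output bit. We need a gadget with $\Theta(b)$ output bits, so we argue directly.

**Theorem 1** *Every protocol for $chase$ with $r$ messages and $C$ bits satisfies*
$$2r+\frac{12C}{mW}\ge \frac K{10}.$$

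**Proof:** Let the inputs $X,Y$ be uniform, and fix the coins so that the success probability is at least $2/3$. By adding empty messages, assume that there are exactly $r$ alternating turns.

*Refining the protocol.* We maintain a free set $F$, and sets $U_A,U_B$ of entries that Alice and Bob have not disclosed. All three start as $\Lambda$. Bob's turn now has three steps, and Alice's is symmetric.

1. He sends his original message.
2. He discloses $y_e$ for all $e\in U_B\setminus F$, and $U_B$ becomes $F$.
3. While $Y$, conditioned on the transcript, is not dense on $F$, take the first pair $(I,\beta)$ with $I\subseteq F$ and $p=\Pr[Y_I=\beta]>2^{-0.9b|I|}$. He says whether $y_I=\beta$. If it is, $I$ is removed from $F$ and from $U_B$.

Step 3 terminates, because each answer shrinks either $F$ or the set of Bob's possible inputs. Given any transcript, $X$ and $Y$ are independent and uniform on some sets $\mathcal X$ and $\mathcal Y$. Density passes to subsets of $F$, so the following holds initially and after every turn:

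$(*)$ *Both inputs are dense on $F$, and the input of the party who is not next to speak is constant outside $F$.*

*Few entries leave $F$.* The potential
$$\Phi=b|U_A|-\log|\mathcal X|+b|U_B|-\log|\mathcal Y|$$
starts at $0$ and is never negative. An announcement increases $-\log|\mathcal X|-\log|\mathcal Y|$, in expectation, by its entropy. So an original bit raises $\Phi$ by at most $1$ in expectation, and step 2 does not raise it in expectation.

An answer in step 3 has entropy at most $p\log(1/p)+2p$. It therefore changes $\Phi$ in expectation by at most
$$p\,(0.9b|I|+2-b|I|)=p\,(2-2m|I|)\le -m\,p|I|.$$
Here $p|I|$ is the expected number of entries that the answer removes from $F$. Writing $F_i$ for the free set after turn $i$ and summing over all steps, we obtain
$$\mathbb E\,|\Lambda\setminus F_r|\le C/m.\tag{1}$$

*Few stages are lost.* Let $E_i=F_{i-1}\setminus F_i$. Let $J_i$ be the first stage that is intact with respect to $F_{i-1}$. Let $D_i$ count the path entries in $E_i$ that belong to stages after $J_i$.

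Condition on the transcript before turn $i$ and on the entire input of the party who speaks in that turn. This determines $E_i$ and, by $(*)$, all of $z$ outside $F_{i-1}$. If $z$ were uniform on $F_{i-1}$, Lemma 1 would bound the expectation of $D_i$ by $10|E_i|/(9W)$. By $(*)$ and Lemma 2, its distance from uniform is at most $W^{-2}$ on average. Since $0\le D_i\le2K\le 2W$,
$$\mathbb E\,D_i\le\frac{10}{9W}\,\mathbb E|E_i|+1.\tag{2}$$

Now consider a stage that is not intact at the end. At most $10|\Lambda\setminus F_r|/W$ such stages are spoiled. Any other was intact until some turn $i$ removed one of its path entries. It is then either $J_i$ or is counted in $D_i$. By (1) and (2), the expected number of stages that are not intact at the end is at most
$$Q=2r+\frac{12C}{mW}.$$
So with probability at least $1-Q/K$, some stage is intact at the end.

*The output.* Condition on the final transcript and on the input of the party who would speak next. The output is now fixed, as is $z$ outside $F_r$. If $z$ were uniform on $F_r$, Lemma 1 with $t=2K+1$ would show that the event "some stage is intact and the output is correct" has probability at most $5/9$. Applying Lemma 2 once more gives
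$$\tfrac23\le\tfrac59+W^{-2}+Q/K.$$
As $W\ge16$, it follows that $Q\ge K/10$. ∎

### 3.2. Few bits from one party

The second problem is a form of lopsided set disjointness (Miltersen et al., 1998; Pătraşcu, 2011). We need the end of the tradeoff where Alice sends less than one bit per index. The proof uses standard information-theoretic tools (Bar-Yossef et al., 2004; Barak et al., 2010), and we include it for completeness.

**Theorem 2** *Let $L\ge2$. Alice holds $x_1,\dots,x_M\in\{1,\dots,L\}$ and Bob holds $y_1,\dots,y_M\in\{0,1\}^L$. Suppose a protocol computes $\bigvee_i y_i(x_i)$ with at most $\varepsilon M$ bits from Alice and at most $\varepsilon ML$ bits from Bob. Then $\varepsilon\ge1/360$.*

**Proof:** Let $h^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$. We use the following standard facts about the Hellinger distance $h$ (see Bar-Yossef et al., 2004).

- $h$ is a metric, $h^2$ is jointly convex, and $h^2$ is at most the Kullback–Leibler divergence.
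- Total variation distance is at most $\sqrt2\,h$.
- If $B$ is a uniform bit and $Z$ has law $P_B$, then $I(Z;B)\ge h^2(P_0,P_1)$.
- The transcript distributions of a protocol satisfy $h(P_{x,y},P_{x',y'})=h(P_{x,y'},P_{x',y})$.

Let $\mu$ be the uniform distribution on pairs $(x,y)$ with $y(x)=0$. Draw the pairs $(X_i,Y_i)$ independently from $\mu$, and let $\Pi$ be the transcript, including public coins. By the chain rule and independence,
$$\sum_i I(\Pi;X_i\mid Y_i,X_{<i},Y_{>i})\le I(\Pi;X_{1..M}\mid Y_{1..M})\le\varepsilon M,$$
$$\sum_i I(\Pi;Y_i\mid X_i,X_{<i},Y_{>i})\le I(\Pi;Y_{1..M}\mid X_{1..M})\le\varepsilon ML.$$

Given a single pair $(x,y)$, the parties can place it in a public random position $i$ and draw $X_{<i},Y_{>i}$ publicly. They draw the missing halves privately according to $\mu$, and run the protocol. This computes $y(x)$. For $(X,Y)\sim\mu$, the new transcript $\Pi'$ satisfies $I(\Pi';X\mid Y)\le\varepsilon$ and $I(\Pi';Y\mid X)\le\varepsilon L$. Let $P_{x,y}$ be its law on input $(x,y)$, and $P_y$ its law under $\mu$ given $Y=y$.

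Choose distinct indices $p,q$ uniformly. For $x\in\{p,q\}$ and $v\in\{0,1\}$, let $Q_{x,v}$ be the law of $\Pi'$ when Alice holds $x$ and Bob privately draws a uniform $y$ with $y(p)=0$ and $y(q)=v$. The bits of $Y$ are independent given $X$, so
$$\mathbb E\,h^2(Q_{p,0},Q_{p,1})\le\frac{\varepsilon L}{L-1}\le2\varepsilon.$$

Next draw $y$ uniformly with $y(p)=y(q)=0$. The law of $(p,y)$ is at most $2\mu$ pointwise, so $\mathbb E\,h^2(P_{p,y},P_y)\le2\varepsilon$. The same holds for $q$. The triangle inequality and convexity give $\mathbb E\,h^2(Q_{p,0},Q_{q,0})\le8\varepsilon$. Therefore
$$\mathbb E\,h^2(Q_{p,0},Q_{q,1})=\mathbb E\,h^2(Q_{p,1},Q_{q,0})\le2(2\varepsilon+8\varepsilon)=20\varepsilon.$$
The correct output is $0$ under $Q_{p,0}$ and $1$ under $Q_{q,1}$. Their total variation distance is thus at least $1/3$, and $20\varepsilon\ge1/18$. ∎

## 4. Normal form games

In an $n\times n$ normal form game, the row player and the column player each have $n$ pure strategies. Each player's input is her own payoff matrix.

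### 4.1. Iterated strict dominance

**Definition 3** *A remaining strategy is* strictly dominated *if another remaining strategy of the same player earns strictly more against every remaining strategy of the opponent. In the* mixed *version, the dominator may be a probability distribution over remaining strategies. The function $isd$ is $1$ if repeatedly removing strictly dominated strategies can leave one strategy per player.*

Announcing the removals one at a time takes $O(n)$ messages and $O(n\log n)$ bits (Conitzer & Sandholm, 2004). We first show that with two payoff values, messages can be traded smoothly for bits.

**Theorem 3** *Suppose all payoffs are $0$ or $1$. For every $1\le d\le n$, both versions of $isd$ have a deterministic protocol with $O(n/d)$ messages and $O(nd\log n)$ bits.*

**Proof:** The *list* of a strategy is the set of remaining opponent strategies against which it earns $1$. A player is *enabled* if she has a permitted dominator (pure or mixed, according to the version) that earns a positive payoff against every remaining opponent strategy. A strategy is dominated exactly when its list is empty and its owner is enabled. Only strategies with empty lists are removed, so an enabled player stays enabled.

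In each phase, each player says whether she is enabled, and announces every list of size at most $d$ that she has not announced before. Both then carry out all removals that the announcements so far justify, updating the announced lists as they go. If a phase removes nothing, no strategy is dominated, and they stop.

Consider the first strategy removed in phase $i+1$. It was dominated at the end of phase $i$ but was not removed then. So either its owner became enabled during phase $i$, or its list had more than $d$ elements when phase $i$ began. The first case occurs at most twice. In the second, phase $i$ removed more than $d$ strategies. Hence there are $O(n/d)$ phases. Each list is sent once, at a cost of $O(d\log n)$ bits. ∎

In particular, $O(n\log^2n)$ bits suffice for such games with $n/\log n$ messages. A third payoff value changes this completely.

**Theorem 4** *There is a constant $c>0$ such that $R_r(isd)$ is $\Omega(n^2)$ whenever $r\le cn/\log n$. This holds in both the pure and the mixed version, even if all payoffs lie in $\{0,n,n+1\}$.*

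For these games, one player can send her whole matrix in $O(n^2)$ bits and the other can announce the answer. So the bound is tight for all $2\le r\le cn/\log n$. In the pure version only the order of the payoffs matters, and $\{0,1,2\}$ works equally well.

Iterated dominance is known to simulate circuits (Knuth et al., 1988; Pauly, 2009). Our difficulty is size. We must consult about $n/\log n$ tables with about $n$ entries each, using only $n$ strategies. We do this with a single family of dominating strategies that serves every table.

**Definition 4** *A* lookup program *of width $m$ is a sequence of Boolean variables $v_1,\dots,v_S$. Each variable $v$ has an owner (one of the two players), a position $p(v)\in\{1,\dots,m\}$, and a set $In(v)$ of earlier variables. The members of $In(v)$ belong to the other player and have distinct positions. The value of $v$ is a function $\varphi_v$ of their values. Only the owner knows $\varphi_v$, and everything else is public. The output is $v_S$, which belongs to the column player.*

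**Lemma 3** *Let $n\ge 2S+2^m+2$, and fix either version of dominance. Without communicating, the players can turn a lookup program into an $n\times n$ game with payoffs in $\{0,n,n+1\}$ on which $isd$ equals the program's output.*

**Proof:** Each player has the following strategies:

- two *rails* $(v,0),(v,1)$ for each variable $v$ she owns;
- two *keys* $[v,0],[v,1]$ for each variable $v$ her opponent owns;
- one *address* for each $k\in\{0,1\}^m$;
- one *final* strategy;
- spare keys, at least one, to bring the total to $n$.

Each player also has a *blocker*, which is a strategy of her opponent. The row player's blocker is the rail $(v_S,1)$. The column player's blocker is one of the row player's spare keys.

Write $\varphi_v(k)$ for the value of $\varphi_v$ when each $w\in In(v)$ is set to $k_{p(w)}$. Put $\ell=n$ in the pure version and $\ell=0$ in the mixed version. A player's payoffs are as follows.

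- Her final strategy earns $0$ against her blocker, and $n+1$ otherwise.
- Her keys always earn $n$.
- Her rail $(v,\sigma)$ earns $n$ against its *guards*, and $0$ otherwise. The guards are her blocker, the key $[v,\sigma]$, and both rails of every $w\in In(v)$.
- Her address $k$ earns $n+1$ against her blocker, against each rail $(w,1-k_{p(w)})$, and against each key $[v,\varphi_v(k)]$. Otherwise it earns $\ell$.

These payoffs depend only on her own functions.

We first make an observation. *If a dominated strategy earns $n$ against every member of a nonempty set $G$ of remaining strategies, then some address or final strategy earns $n+1$ against all of $G$.* This is immediate in the pure version. In the mixed version, some pure strategy in the dominator's support has total payoff greater than $n|G|$ against $G$. It is not a rail or a key, so its payoffs lie in $\{0,n+1\}$. A single $0$ would make its total at most $(n+1)(|G|-1)<n|G|$.

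Each final strategy earns the maximum payoff against the other, so neither is ever removed. Now consider the removals that are possible while both blockers remain.

- No address is removed, since it earns the maximum payoff against the blocker.
- No key is removed. This follows from the observation, with $G$ consisting of the blocker and the opponent's final strategy.
- The rail $(v,\sigma)$ is dominated if and only if there is a $k$ such that $\varphi_v(k)=\sigma$ and the rail $(w,k_{p(w)})$ has been removed for every $w\in In(v)$.

To prove "only if" in the last item, apply the observation to the remaining guards. They include the blocker and $[v,\sigma]$, so the resulting strategy is an address $k$ with the stated properties. To prove "if", note that such an address earns $n+1$ against all remaining guards. In the pure version it earns at least $n$ elsewhere, so it dominates the rail. In the mixed version, its equal mixture with a key earns $n+\frac12$ against the remaining guards and at least $n/2$ elsewhere, and so dominates the rail.

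Call $(v,\sigma)$ *true* if $\sigma$ is the value of $v$. By induction on the removals, only true rails are removed while both blockers remain. If the output is $0$, neither blocker can be the first of the two to go, and the game is not solvable.

If the output is $1$, the true rails can be removed in program order. The required $k$ exists at each step because the inputs of a variable have distinct positions. The last rail removed is the row player's blocker. Her final strategy then dominates all her rails and keys, including the column player's blocker. His final strategy then dominates all his rails and keys. Now every address earns $\ell\le n$ against everything that remains, so the final strategies dominate the addresses as well. ∎

**Proof of Theorem 4:** Let $m$ be even. We express $chase$ as a lookup program of width $m$, with Alice as the row player.

In one *operation*, a player applies a function known to her to at most $m$ earlier variables and produces $O(m)$ new ones. An operation costs $O(m)$ variables: we first copy each argument once or twice, so that the last copies belong to her opponent and have distinct positions.

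The words $a_0,a_1$ consist of variables with no inputs. Given $a_t$, Alice produces $x_{(t,a_t)}$ in one operation, and Bob produces $y_{(t,a_t)}$ in another. Cut each into $40$ pieces of $m/2$ bits. By bilinearity, $z_{(t,a_t)}$ is the XOR of $40^2$ words, each a public function of one piece from each player. The XOR of two $m$-bit words takes two operations, one for each half. So $a_{t+1}$ is obtained in $O(1)$ operations. After the output bit is copied to the column player, the program has $S\le c_0Km$ variables, for an absolute constant $c_0\ge 1$.

Given a large $n$, let $m$ be the largest even integer with $2^m\le n/2$, and let $K=\lfloor n/(5c_0m)\rfloor$. Then $W>n/8$, $K\le W$ and $2S+2^m+2\le n$. By Lemma 3, a protocol for $isd$ gives a protocol for $chase$ with the same costs. If $r\le K/40$, Theorem 1 gives
$$C\ge mWK/240=\Omega(n^2).$$
Since $K=\Theta(n/\log n)$, the theorem follows. ∎

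### 4.2. Learning from mixed strategies

Some learning rules, such as gradient dynamics (Singh et al., 2000), use the opponent's mixed strategy. A lower bound must limit the precision of this observation, since one real number can encode a whole matrix.

**Corollary 1** *Fix an integer $\gamma\ge2$. Suppose that in each round the players choose mixed strategies whose probabilities are multiples of $n^{-\gamma}$, and observe each other's choices. On games with payoffs in $\{0,n,n+1\}$, determining either version of $isd$ with probability at least $2/3$ takes $\Theta(n/\log n)$ rounds in the worst case.*

**Proof:** An algorithm with $T$ rounds gives a protocol with $O(T)$ messages and $O(Tn\log n)$ bits. By Theorem 4, $T$ is $\Omega(n/\log n)$. Conversely, at least $n^{n-1}$ mixed strategies are available. So a player can transmit her $O(n^2)$-bit matrix in $O(n/\log n)$ rounds. ∎

Here a single round carries $\Theta(n\log n)$ bits, so counting bits gives only a constant lower bound.

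The lower bound also applies to learning which strategies survive. It does not apply to merely reaching the solution of a game that is promised to be solvable. That solution is the unique pure Nash equilibrium and is strict, so the row player can find it once she is told one best response to each row.

## 5. Extensive form games

We now consider a publicly known tree with $n$ nodes, perfect information and no chance moves. Each internal node belongs to player 1 or player 2. Each player knows her own payoffs at the leaves. As in Conitzer and Sandholm (2004), no player has the same payoff at two leaves.

### 5.1. Backwards induction

**Definition 5** *The* outcome *of a leaf is the leaf itself. The outcome of an internal node is the one its owner likes best among the outcomes of its children. The* backwards induction outcome *is the outcome of the root.*

**Definition 6** *In each round, the game is played from the root to a leaf, and the players observe only the path taken. A player's moves may depend on her own payoffs, her observations, and shared random coins. An algorithm* learns in $T$ rounds *if, for all payoffs, round $T+1$ ends at the backwards induction outcome with probability at least $2/3$.*

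We begin with the upper bound.

**Theorem 5** *On every $n$-node tree, a deterministic algorithm learns in $O(n\log\log n/\log n)$ rounds.*

**Proof:** Let the tree have $\lambda\le n$ leaves. Assume that each player has a node with at least two children, since otherwise the other player can reach the outcome alone.

Let $\alpha_i(v)$ be the largest number of leaves that player $i$ can reach from $v$ against one fixed pure strategy of her opponent. It is the sum of the children's values at her own nodes, and their maximum at her opponent's nodes. By induction, $\alpha_1(v)\alpha_2(v)$ is at least the number of leaves below $v$. So one player, the *fast* one, can send $\lfloor\frac12\log\lambda\rfloor$ bits in a round while her opponent follows an agreed strategy. Either player can send at least one bit in a round. If $\lambda$ is bounded, $O(1)$ rounds therefore suffice, so assume that $\lambda$ is large.

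The players signal in the actual tree but compute on a binary copy of it. In the copy, nodes with one child are contracted, and nodes with more than two children become chains of binary nodes with the same owner. This preserves the outcome.

Let $s=\lceil\log\lambda\rceil$. In the copy, choose a lowest node with at least $s$ leaves below it, or the root if there is none. Its subtree has fewer than $2s$ leaves. The fast player sends her ranking of these leaves, which takes $O(s\log s)$ bits and hence $O(\log s)$ rounds. The other player computes the outcome of the subtree and names it, in $O(\log s)$ rounds. Both replace the subtree by that leaf, and they repeat until one leaf is left.

Every repetition except the last removes at least $s-1$ leaves. After $O(\lambda\log s/s)$ rounds, both players know the outcome, and they play to it from then on. ∎

Backwards induction needs only $O(\lambda)$ bits, and we have just seen that a round can carry $\Omega(\log\lambda)$ bits. So on no tree can their quotient exceed $O(n/\log n)$. Nevertheless, the extra factor in Theorem 5 is necessary.

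**Theorem 6** *For all large $n$, there is an $n$-node tree on which every algorithm needs $\Omega(n\log\log n/\log n)$ rounds to learn. This holds even if only the action at the root must be correct.*

**Proof:** Let $s$ be a power of two with $s=\Theta(\sqrt{\log n})$. Put $L=s\log s$ and $M=\lfloor(n-2)/(6s+1)\rfloor$. We reduce from the problem of Theorem 2, with Bob as player 1 and Alice as player 2.

*The tree.* The root belongs to player 1. Its children are a leaf $o$, the tops of $M$ gadgets, and enough extra leaves to make $n$ nodes.

A gadget is built from the bottom up. Start with a node of player 2 whose children are leaves $e_1,\dots,e_s$. Then, for $j=0,\dots,s-1$, add *level* $j$. It consists of

- a node of player 1, whose children are a leaf $\theta_j$ and the part built so far; and
- above it, a node of player 2, whose children are that node and two leaves $w_j^0,w_j^1$.

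A gadget has $6s+1$ nodes, of which $4s$ are leaves.

*The payoffs.* For gadget $i$, read $y_i$ as $s$ binary numbers $v_1,\dots,v_s\in\{0,\dots,s-1\}$. Read $x_i$ as a pair $(p,q)$, so that $y_i(x_i)$ is bit $q$ of $v_p$. The payoffs are:

| Leaf | Player 1 | Player 2 |
|---|---|---|
| $e_k$ | $2v_k$ | $s+1$ if $k=p$, else $0$ |
| $\theta_j$ | $2j+1$ | $0$ |
| $w_j^\sigma$ | $2s+2\sigma$ | $s-j$ if $\sigma$ is bit $q$ of $j$, else $0$ |
| $o$ | $2s+1$ | $0$ |
| extra leaves | $0$ | $0$ |

To remove ties, add fixed distinct numbers from $[0,1)$ to the payoffs at different leaves. This changes no strict comparison.

The outcome of the gadget's bottom node is $e_p$. At each level $j<v_p$, both players keep it. At level $j=v_p$, player 1 switches to $\theta_j$. Player 2 then switches to $w_j^\sigma$, where $\sigma$ is bit $q$ of $v_p$, that is, $\sigma=y_i(x_i)$. This leaf survives every higher level $j'$, because $2s>2j'+1$ and $s-j>s-j'$.

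Player 1 prefers $o$ to this leaf exactly when $\sigma=0$. So the backwards induction action at the root is $o$ exactly when $\bigvee_iy_i(x_i)=0$.

*The simulation.* Given the coins and the earlier paths, each player knows her own pure strategy for the next round. Bob sends his root action and, if it enters a gadget, the highest level at which he would take a leaf, if any. This costs $O(\log n)$ bits. Alice can then name the leaf of that gadget that is reached, using $\log(4s)$ bits.

Simulating $T+1$ rounds therefore computes the disjunction with $O((T+1)\log s)$ bits from Alice and $O((T+1)\log n)$ bits from Bob. By Theorem 2,
$$T+1=\Omega\!\left(\min\left\{\frac{M}{\log s},\ \frac{ML}{\log n}\right\}\right)=\Omega\!\left(\min\left\{\frac{n}{s\log s},\ \frac{n\log s}{\log n}\right\}\right).$$
For $s=\Theta(\sqrt{\log n})$ and large $n$, the second term is the smaller, and it is $\Theta(n\log\log n/\log n)$. ∎

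## 6. Conclusions and future research

Total communication does not determine learning time. For deciding solvability by iterated strict dominance in games with payoffs in $\{0,n,n+1\}$, a protocol with at most $cn/\log n$ messages can save only a constant factor over sending a whole matrix. For learning the backwards induction outcome from paths of play, in trees without chance moves or ties, the worst-case time is $\Theta(n\log\log n/\log n)$. The bound from counting bits can thus be improved by a factor of order $\log\log n$, and by no more.

Several questions remain. The cost of $isd$ falls from quadratic to $O(n\log n)$ somewhere between $cn/\log n$ and $O(n)$ messages, and we do not know how it behaves inside that window. With unrestricted payoffs, the cost with few messages may be more than quadratic. Finally, the algorithm of Theorem 5 ignores the payoffs earned while learning. It would be interesting to know whether players who must also earn well can learn as quickly.

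## References

Assadi, S., Chen, Y., & Khanna, S. (2019). Polynomial pass lower bounds for graph streaming algorithms. *STOC*.

Assadi, S., Ghosh, P., Loff, B., Mittal, P., & Mukhopadhyay, S. (2024). Polynomial pass semi-streaming lower bounds for k-cores and degeneracy. arXiv:2405.14835.

Babichenko, Y., & Rubinstein, A. (2017). Communication complexity of approximate Nash equilibria. *STOC*.

Barak, B., Braverman, M., Chen, X., & Rao, A. (2010). How to compress interactive communication. *STOC*.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., & Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68.

Chattopadhyay, A., Filmus, Y., Koroth, S., Meir, O., & Pitassi, T. (2019). Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056.

Chor, B., & Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17.

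Conitzer, V., & Sandholm, T. (2004). Communication complexity as a lower bound for learning in games. *ICML*.

Feistel, H. (1973). Cryptography and computer privacy. *Scientific American*, 228.

Göös, M., Lovett, S., Meka, R., Watson, T., & Zuckerman, D. (2016). Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45.

Göös, M., Pitassi, T., & Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.

Göös, M., & Rubinstein, A. (2018). Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*.

Hart, S., & Mansour, Y. (2010). How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69.

Knuth, D. E., Papadimitriou, C. H., & Tsitsiklis, J. N. (1988). A note on strategy elimination in bimatrix games. *Operations Research Letters*, 7.

Mao, X., Yang, G., & Zhang, J. (2024). Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996.

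Miltersen, P. B., Nisan, N., Safra, S., & Wigderson, A. (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57.

Nisan, N., & Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22.

Pătraşcu, M. (2011). Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing*, 40.

Pauly, A. (2009). The complexity of iterated strategy elimination. arXiv:0910.5107.

Singh, S., Kearns, M., & Mansour, Y. (2000). Nash convergence of gradient dynamics in general-sum games. *UAI*.

Yehudayoff, A. (2020). Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 29.
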